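\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof that an accurate classifier can be made adversarially robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G{\l}uch and Urbanke showed that a majority vote on the cells of a random
partition turns any accurate classifier into one that withstands
$\ell_2$-bounded perturbations. We give a short, self-contained proof of their
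theorem for the same algorithm, in all three of its settings. The proof uses
the triangle inequality, a volume count and one integral, and it halves the
coefficient of the leading term. We also show that if the algorithm may be
changed, then random partitions are unnecessary. A rule that cancels
conflicting samples meets their guarantee with no loss in the dimension, and
its analysis is a single counting argument.
\end{abstract}

\section{INTRODUCTION}

A classifier can be right on almost every natural input and still change its
answer under a tiny, deliberately chosen perturbation \citep{szegedy}.
\textit{Randomized smoothing} \citep{cohen} certifies robustness at individual
inputs, but it need not preserve accuracy.

\citet{gu} obtained both properties at once. They partition the space at random
and let $g$ output, on each cell, the label that a given classifier $f$ assigns
to most of the data in that cell. Their main result (Theorems 1--3 there) is
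that for $\e,\alpha>0$
\begin{equation}\label{eq:gu}
\E\,AR(g,\e)\le 2S\!\left(\frac{D\e}{\alpha}\right)+2R(f)+O(\alpha).
\end{equation}
Here $R$ is the risk, $AR$ is the adversarial risk, and $S(t)$ is the mass one
must discard to put the classes at distance $t$. The factor $D$ is $d^{3/2}$
for cubes in $\R^d$, $d$ for ball carving, and $d'$ for ball carving on a
suitable $d'$-dimensional manifold. Their proof develops doubling dimension and
padded partitions, and quotes a further geometric result for manifolds. This
raises the question:

\textit{How little is needed to prove \eqref{eq:gu}?}

\textbf{Our contributions:}
We prove \eqref{eq:gu} for the same algorithm in all three settings, with
explicit constants and with $S$ in place of $2S$ (Theorem~\ref{thm:main}). The
resulting coefficients of $S$ and $R(f)$ are optimal. For cubes and ball
carving in $\R^d$ the argument consists of Fact~\ref{fact:volume} and
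Lemmas~\ref{lem:cut} and~\ref{lem:risk}. Manifolds need one more lemma, which
we prove from Taylor's formula.

A reader who only wants \emph{some} classifier satisfying \eqref{eq:gu}, built
from $f$ and unlabeled samples, can go from the definitions straight to
Section~\ref{sec:samples}. There we give an independent proof that uses no
random partitions, volumes or curvature, and in which $D\e/\alpha$ can be
replaced by $4\e$ (Theorem~\ref{thm:cancel}).

\section{OUR TECHNIQUES}

As in \citet{gu}, we charge an adversarial error either to an ordinary error or
to a ball that is cut by the partition. We describe how each part is shortened
and where the ideas come from.

\subsection{Majority vote as a best fit}

The original proof sums over the wrongly labeled cells of each class, reaches
$3S+2R(f)$, and then removes a double count. We use only that $g$ is the
closest classifier to $f$ among those that are constant on cells. The triangle
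inequality then gives $S+2R(f)$ in one line. This is the standard way to
analyze risk minimization with corrupted labels. Our observation is that it
applies here.

\subsection{Shifting the radius}

Ball carving is due to \citet{ckr}, and \citet{gkl} analyzed it on nets of
doubling spaces. That analysis, which G{\l}uch and Urbanke follow, sorts the
centers by distance and takes a union bound over the first one to cut. We start
from the bound for a fixed radius in \citet[proof of Lemma~3.1]{mn}, who
strengthen an estimate of \citet{frt}. Mendel and Naor go on to split the radii
into blocks and apply the AM--GM inequality. For our purpose it is enough to
bound the cut probability by an increment of a bounded function, so that almost
everything cancels on averaging. Such telescoping of logarithmic ball sizes is
a familiar device, and we claim no novelty for the estimate itself.
Section~\ref{sec:necessary} shows that every proof of the theorem has to
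establish it.

\subsection{One count in place of doubling dimension}

The geometry enters only through the number of net points in one ball. We bound
this number directly by volume, in $\R^d$ or in a tangent space, so doubling
dimension and iterated coverings disappear. For related covering bounds on
manifolds see \citet{df}.

\subsection{Cancellation}

The rule in Section~\ref{sec:samples} is a geometric version of the majority
algorithm of \citet{bm}, stopped at a random time as in the usual
online-to-batch conversion. Removing close pairs with opposite labels appears
in \citet{gkk} and in the \textit{adversarial pruning} of \citet{yang}. The
closest result we know is that of \citet{bc}: optimal pruning followed by
nearest neighbors is optimally robust in the large sample limit. Our rule loses
a factor $2$, but it makes one pass and has an explicit sample bound that needs
no concentration inequality.

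\section{PRELIMINARIES}\label{sec:prelim}

A task consists of a distribution $\D$ on $\R^d$ and a ground truth
$h:\R^d\to\{-1,1\}$. We write $X$ for a sample from $\D$, $\mu(A)$ for
$\P[X\in A]$, and $M$ for the support of $\D$. Sets and classifiers are Borel.
The ball $B_r(x)$ is always the open Euclidean ball in $\R^d$, so the adversary
may leave $M$.

\begin{definition}[\textbf{Risks}]
A classifier $u:\R^d\to\{-1,1\}$ \emph{fails at $x$} with radius $\e$ if
$u(y)\ne h(x)$ for some $y\in B_\e(x)$. Put
\[
R(u):=\P[u(X)\neq h(X)],\qquad
AR(u,\e):=\P[u\text{ fails at }X],\qquad
AR(\e):=\inf_u AR(u,\e).
\]
\end{definition}

\begin{definition}[\textbf{Separation function}]
A set $E\subseteq\R^d$ is a \emph{$t$-separator} if $h(x)=h(y)$ whenever
$x,y\notin E$ and $\|x-y\|<t$. Let $S(t)$ be the infimum of $\mu(E)$ over all
$t$-separators. It is nondecreasing in $t$.
\end{definition}

The next identity is from \citet{gu}; see also \citet{yang}. It serves only to
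restate the bound in terms of the optimum, and we reprove it in the Appendix.

\begin{lemma}\label{lem:opt}
$AR(\e)=S(2\e)$ for every $\e>0$.
\end{lemma}

\section{COUNTING NET POINTS}\label{sec:nets}

An \emph{$s$-net} of $M$ is a set $N\subseteq M$ with pairwise distances at
least $s$ such that the balls $B_s(w)$, $w\in N$, cover $M$.

\begin{fact}\label{fact:volume}
A ball of radius $r$ in $\R^k$ holds at most $(1+2r/s)^k$ points with pairwise
distances at least $s$.
\end{fact}

\begin{proof}
The balls of radius $s/2$ around the points are disjoint and lie in a ball of
radius $r+s/2$. Compare volumes.
\end{proof}

By a \emph{manifold} we mean a smooth embedded submanifold of $\R^d$, without
boundary and of positive dimension. The following lemma is needed only for the
manifold case and is proved in the Appendix.

\begin{lemma}\label{lem:manifold}
Let $M$ be a $d'$-dimensional manifold, closed in $\R^d$, whose second
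fundamental form is bounded by $\kappa$. Let $0<\Delta\le 1/(72\kappa)$ and let
$N$ be a $\Delta/4$-net of $M$. Then for every $x$, each connected component of
$M\cap B_\Delta(x)$ contains at most $49^{d'}$ points of $N$.
\end{lemma}

\section{RANDOM PARTITIONS}

Fix a scale $\Delta>0$. These are the two partitions used by \citet{gu}.

\begin{definition}[\textbf{Cube partition}]
The cells are the half-open cubes of an axis-parallel grid of side
$\Delta/\sqrt d$, translated by a uniformly random vector in
$[0,\Delta/\sqrt d]^d$.
\end{definition}

\begin{definition}[\textbf{Ball carving partition}]
Let $M$ be bounded and let $N$ be any $\Delta/4$-net of $M$. Draw a radius
$\rho$ uniformly from $(\Delta/4,\Delta/2]$ and, independently, a uniformly
random order on $N$. The cell of $w\in N$ is $B_\rho(w)$ minus the balls
$B_\rho(w')$ of all earlier $w'$.
\end{definition}

In both cases the cells are disjoint and cover $M$, and any two points of one
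cell are at distance strictly less than $\Delta$. We say that $B_\e(x)$ is
\emph{cut} if no single cell contains it.

\begin{lemma}\label{lem:cut}
Let $x\in M$ and $\e>0$. The probability that $B_\e(x)$ is cut is at most
$2d^{3/2}\e/\Delta$ for cubes, and at most $8(1+\ln m)\,\e/\Delta$ for ball
carving, where $m:=|N\cap B_\Delta(x)|\ge1$.
\end{lemma}

\begin{proof}
For cubes, a cut requires one of the $d$ intervals $(x_i-\e,x_i+\e)$ to contain
a grid coordinate. Each does so with probability at most $2\e\sqrt d/\Delta$.

For ball carving assume $\e\le\Delta/8$, as otherwise the bound exceeds $1$. Put
\[
n(r):=|N\cap B_r(x)|,\qquad \varphi(r):=\sum_{k=1}^{n(r)}\frac1k ,
\]
so that $0\le\varphi\le1+\ln m$ on $[0,\Delta]$. Condition on $\rho$. Only the
$n(\rho+\e)\ge1$ centers in $B_{\rho+\e}(x)$ have balls that meet $B_\e(x)$.
Each is equally likely to be the earliest of them, and if the earliest lies in
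$B_{\rho-\e}(x)$ then its cell contains $B_\e(x)$. Hence
\[
\P[\text{cut}\mid\rho]\le\frac{n(\rho+\e)-n(\rho-\e)}{n(\rho+\e)}
\le\varphi(\rho+\e)-\varphi(\rho-\e).
\]
On averaging over $\rho$, only the two ends of its range survive:
\[
\P[\text{cut}]\le\frac4\Delta\left(\int_{\Delta/2-\e}^{\Delta/2+\e}\varphi
-\int_{\Delta/4-\e}^{\Delta/4+\e}\varphi\right)
\le\frac{8\e}{\Delta}(1+\ln m).\qedhere
\]
\end{proof}

\section{FROM CELLS TO A CLASSIFIER}

\begin{algorithm}[H]
\caption{\textsc{Smooth} \citep{gu}}\label{alg:smooth}
\begin{algorithmic}[1]
\State Draw a cube or ball carving partition at scale $\Delta$
\State \Return $g$, equal on each cell $A$ to
       $\operatorname{sgn}\E[f(X)\mid X\in A]$
\end{algorithmic}
\end{algorithm}

We set $g=-1$ on tied cells, on cells of mass zero and outside all cells. The
upper bounds do not depend on this choice.

\begin{lemma}\label{lem:risk}
For every outcome of the partition, $R(g)\le S(\Delta)+2R(f)$.
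\end{lemma}

\begin{proof}
Write $\delta(u,v):=\P[u(X)\ne v(X)]$. Being a majority vote, $g$ minimizes
$\delta(\cdot,f)$ among classifiers that are constant on cells. If $E$ is a
$\Delta$-separator, then $h$ is constant on $A\setminus E$ for each cell $A$,
so one of these classifiers $u$ has $\delta(u,h)\le\mu(E)$. By the triangle
inequality,
\[
R(g)\le\delta(g,f)+R(f)\le\delta(u,f)+R(f)\le\mu(E)+2R(f).
\]
Take the infimum over $E$.
\end{proof}

\section{MAIN RESULTS}

Parts (a), (b) and (c) below imply Theorems 1, 2 and 3 of \citet{gu},
respectively.

\begin{theorem}\label{thm:main}
Let $f$ be any classifier and let $\e,\alpha>0$. Run
Algorithm~\ref{alg:smooth} at scale $\Delta=D\e/\alpha$ in one of the following
settings.
\begin{enumerate}
\item[(a)] Cubes, with $D=d^{3/2}$ and $C=2$.
\item[(b)] Ball carving, with $D=d$ and $C=26$.
\item[(c)] Ball carving, with $D=d'$ and $C=40+6c$. Here $M$ is a
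$d'$-dimensional manifold with second fundamental form bounded by $\kappa$, the
set $M\cap B_r(x)$ has at most $2^{cd'}$ connected components whenever $x\in M$
and $r\le1/(2\kappa)$, and $\e\le\alpha/(72d'\kappa)$.
\end{enumerate}
Then
\[
\E\,AR(g,\e)\le S\!\left(\frac{D\e}{\alpha}\right)+2R(f)+C\alpha ,
\]
and, provided that $AR(\e)>0$,
\[
\E\,AR(g,\e)\le\frac{S(D\e/\alpha)}{S(2\e)}\,AR(\e)+2R(f)+C\alpha .
\]
\end{theorem}

\begin{proof}
If $g$ fails at $x$, then $g(x)\ne h(x)$ or $B_\e(x)$ is cut. By
Lemma~\ref{lem:risk} and Fubini's theorem,
\[
\E\,AR(g,\e)\le S(\Delta)+2R(f)+\sup_{x\in M}\P[B_\e(x)\text{ is cut}].
\]
We have $m\le9^d$ in (b) by Fact~\ref{fact:volume}, and $m\le2^{cd'}49^{d'}$ in
(c) by Lemma~\ref{lem:manifold}. So in all three settings Lemma~\ref{lem:cut}
bounds the last term by $CD\e/\Delta=C\alpha$. The second inequality is the
first one rewritten with Lemma~\ref{lem:opt}.
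\end{proof}

\begin{remark}
G{\l}uch and Urbanke state the last hypothesis of (c) as
$\e\le\alpha/(O(d')\kappa)$, and fixing the constant to be $72$ loses nothing.
If only $\e\le\alpha/(ad'\kappa)$ is known, with $0<a<72$, apply the theorem
with $72\alpha/a$ in place of $\alpha$. The term $S$ does not increase and the
last term remains $O(\alpha)$.
\end{remark}

\section{COMPUTING A ROBUST CLASSIFIER FROM SAMPLES}\label{sec:samples}

Suppose now that we are free to choose the algorithm. Replacing the ground
truth $h$ by $f$ changes every adversarial risk by at most $R(f)$. So a
classifier that is within $\alpha$ of optimal for the labels $f$ has
adversarial risk at most $AR(\e)+2R(f)+\alpha$. This standard observation calls
for a global optimization and, like Algorithm~\ref{alg:smooth}, for knowledge
of $\D$. The following rule needs neither.

\begin{algorithm}[H]
\caption{\textsc{Cancel}$(f,\Delta,n)$}\label{alg:cancel}
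\begin{algorithmic}[1]
\State Let $P$ be an empty list and draw $T$ uniformly from $\{0,\dots,n-1\}$
\For{$t=1,\dots,T$}
  \State Draw a fresh unlabeled sample $Z_t\sim\D$
  \If{some $p\in P$ has $\|p-Z_t\|<\Delta$ and $f(p)\ne f(Z_t)$}
     \State Delete the first such $p$ and discard $Z_t$
  \Else
     \State Append $Z_t$ to $P$
  \EndIf
\EndFor
\State \Return $g$, equal to $f(p)$ on $B_{\Delta/2}(p)$ for each $p\in P$,
       and to $-1$ elsewhere
\end{algorithmic}
\end{algorithm}

Stored points with different labels are always at least $\Delta$ apart, so $g$
is well defined.

\begin{theorem}\label{thm:cancel}
Let $\Delta\ge4\e>0$, and suppose that $M$ can be split into $Q$ regions of
diameter at most $\Delta/4$. Then the output of Algorithm~\ref{alg:cancel}
satisfies
\[
\E\,AR(g,\e)\le2S(\Delta)+2R(f)+Q/n .
\]
\end{theorem}

\begin{proof}
Fix a $\Delta$-separator $E$. Call $z$ \emph{good} if $z\notin E$ and
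$f(z)=h(z)$, and \emph{bad} otherwise. Good points at distance less than
$\Delta$ have the same label, so they never cancel each other.

Run the loop for $n$ steps. Call $Z_t$ a \emph{miss} if the classifier defined
by the list just before step $t$ fails at $Z_t$. Since $Z_t$ is independent of
that list, the expected number of misses is $n\,\E\,AR(g,\e)$. A good $Z_t$ is
not a miss if its region holds a good $p\in P$, because then $f(p)=h(Z_t)$ and
$B_\e(Z_t)\subseteq B_{\Delta/2}(p)$. Consider
\[
\Phi:=\#\{\text{bad entries of }P\}
+\#\{\text{regions with no good entry of }P\},
\]
which starts at $Q$ and is never negative. A bad sample raises $\Phi$ by at
most $1$, and a good sample never raises it. A good miss lowers it by $1$, as
it either deletes a bad entry or is stored in a region that had no good one.
So if $b$ samples are bad, there are at most $Q+b$ good misses, and at most
$Q+2b$ misses in all. Finally $\E\,b\le n(\mu(E)+R(f))$. Divide by $n$ and take
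the infimum over $E$.
\end{proof}

For $\alpha\le1/4$, the choice $\Delta=D\e/\alpha$ and
$n=\lceil Q/\alpha\rceil$ gives \eqref{eq:gu}. For larger $\alpha$ that bound
is trivial. The choice $\Delta=4\e$ removes the dimension from the guarantee,
although $Q$, and with it the number of samples, can be exponential in the
dimension. If $M$ is unbounded, also call bad the points outside a ball of mass
at least $1-\alpha$, and split only that ball into regions. This adds $2\alpha$
to the bound.

\section{THOUGHT EXPERIMENTS}

Two tasks show that little slack is left in Theorem~\ref{thm:main} and its
proof.

\subsection{Three nearby points}

Let $\D$ live on three points at pairwise distances less than $\Delta/4$, so
that ball carving puts them in one cell. Give them the labels
$(h,f)=(1,1),(1,-1),(-1,-1)$ and the masses $\frac12-\eta$, $r$, $s$, where
$\eta>0$ is small, $r+s=\frac12+\eta$ and $s\le\frac12$. Then $R(f)=r$ and
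$S(\Delta)=s$. The vote is $-1$, so
\[
AR(g,\e)\ge1-s=S(\Delta)+2R(f)-2\eta .
\]
Since $\eta$ and $\alpha$ may be arbitrarily small, neither the coefficient $1$
of $S$ nor the coefficient $2$ of $R(f)$ can be lowered.

\subsection{One heavy point}\label{sec:necessary}

Fix a compact $M$, a net and a point $x\in M$. Let $\D$ put mass $1-\eta>1/2$
on $x$ and spread the rest so that its support is $M$. Let $h\equiv1$, and let
$f$ equal $1$ at $x$ only. Then $S\equiv0$, $R(f)\le\eta$, and $g$ equals $1$
exactly on the cell containing $x$. Therefore
\[
\E\,AR(g,\e)\ge(1-\eta)\,\P[B_\e(x)\text{ is cut}].
\]
As $\eta\to0$, the bound \eqref{eq:gu} for ball carving gives
$\P[B_\e(x)\text{ is cut}]=O(d\e/\Delta)$. The cut estimate is thus a special
case of the theorem. For ball carving in $\R^d$, the only further lemma that
our proof of \eqref{eq:gu} uses is Lemma~\ref{lem:risk}.

\section{OPEN PROBLEMS}

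Algorithm~\ref{alg:smooth} has coefficient $1$ in front of $S$ but evaluates
$S$ at a scale that grows with the dimension. Algorithm~\ref{alg:cancel} works
at scale $4\e$, but our bound for it has coefficient $2$. We do not know
whether an equally simple one-pass rule has both advantages. It would also be
useful to find natural conditions on $f$ under which far fewer than $Q$ samples
suffice.

\appendix
\section{Omitted proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The set where a classifier $u$ fails is a $2\e$-separator: two points outside
it at distance less than $2\e$ both carry the label that $u$ gives to their
midpoint. Hence $S(2\e)\le AR(\e)$.

Conversely, let $E$ be a $2\e$-separator. Let $u=1$ on the union of the balls
$B_\e(x)$ with $x\notin E$ and $h(x)=1$, and let $u=-1$ elsewhere. If
$y\notin E$ and $h(y)=-1$, then $B_\e(y)$ misses this union. So $u$ fails only
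on $E$, and $AR(\e)\le\mu(E)$. Take the infimum over $E$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:nets}}

We use two textbook facts. A manifold that is closed in $\R^d$ is complete, so
two points in the same component are joined by a shortest geodesic
(Hopf--Rinow). The acceleration in $\R^d$ of a geodesic $\gamma$ is the second
fundamental form evaluated at $(\gamma',\gamma')$, so $\|\gamma''\|\le\kappa$
at unit speed.

\begin{proof}[Proof of Lemma~\ref{lem:manifold}]
Let $U$ be a component of $M\cap B_\Delta(x)$ and fix $p\in U$. For $y\in U$
let $\ell(y)$ be the geodesic distance in $M$ from $p$ to $y$. Choose a
shortest unit-speed geodesic $\gamma$ from $p$ to $y$ and put
$v(y):=\ell(y)\gamma'(0)\in T_pM$, with $v(p):=0$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\|y-p-v(y)\|\le\frac{\kappa\,\ell(y)^2}{2}\le\frac{\Delta}{16}
\qquad\text{whenever }\ell(y)\le3\Delta .
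\end{equation}
In particular $\ell(y)=3\Delta$ would force $\|y-p\|>2\Delta$, which is
impossible inside $B_\Delta(x)$. Since $\ell$ is continuous, $\ell(p)=0$ and
$U$ is connected, we get $\ell<3\Delta$ on all of $U$.

By \eqref{eq:taylor}, the vectors $v(w)$ for $w\in N\cap U$ have pairwise
distances at least $\Delta/4-2\cdot\Delta/16=\Delta/8$. They lie in a ball of
radius $3\Delta$ in the $d'$-dimensional space $T_pM$. By
Fact~\ref{fact:volume} there are at most $49^{d'}$ of them.
\end{proof}

\end{document}
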